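\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\hypersetup{colorlinks=true,linkcolor=blue,citecolor=blue}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\mean}{\operatorname{mean}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\pto}{\xrightarrow{p}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{\Large Proving Asymptotic Normality for Continuous Treatment Effects in Panel Data using a Single Moment Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Klosin and Vilgalys estimate the average effect of a continuous treatment in a fixed effects panel by de-biased machine learning. Their main theorem says that the estimator is asymptotically normal and that its clustered variance estimator is consistent. Such conclusions are usually proved one after the other. We obtain both from one second-moment identity, by measuring the error in the vector of scores in a norm that controls its mean and its standard deviation together. The proof is self-contained and uses only Markov's inequality and the classical limit theorems. We correct two slips in the printed statement and show that the corrections are necessary. The same norm gives variance consistency under the product rate condition, with no trimming and no fourth moments.
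\end{abstract}

\section{Introduction}\label{sec:intro}

A confidence interval for a treatment effect needs a normal limit for the estimator and a consistent standard error. \citet{KV} supply both for the average partial derivative (APD) in a panel with additive fixed effects and a regression function fitted by machine learning. They deduce their theorem from the general theory of locally robust moments in \citet{CEINR}, and they use a reverse Poincar\'e inequality to verify one of its hypotheses. Here we prove the theorem directly.

We make three contributions. The first and main one is a proof in which a single computation gives both conclusions. The second is a variant of the theorem with no mean-square condition on the product of the first-step errors. The third is an elementary substitute for the reverse Poincar\'e inequality.

Our proof starts by averaging the de-biased score over time within each unit. This gives a vector $x\in\R^n$. Its mean is the point estimate, and its variance, times a constant, is the clustered variance estimate. We measure errors in this vector by the norm
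\begin{equation}\label{eq:norm}
|x|_*^2:=\frac1n\Big(\sum_{i=1}^n x_i\Big)^2+\frac1n\sum_{i=1}^n x_i^2 .
\end{equation}
An error that is small in this norm affects neither the mean on the $\sqrt n$ scale nor the standard deviation. For i.i.d.\ entries, expanding the square gives
\[
\E|x|_*^2=2\,\E[x_1^2]+(n-1)(\E x_1)^2 .
\]
The two terms on the right are the two quantities that the hypotheses of the theorem send to zero. It remains only to apply this identity fold by fold.

The second result uses the same norm, which is also bounded by $\sqrt{2/n}\sum_i|x_i|$. As a consequence, the product rate that controls the bias also controls the contribution of the product of the errors to the standard error. For the third result we use Taylor's formula in place of integration by parts. When derivatives are bounded, the treatment then needs only an atomless conditional distribution.

The proof builds on a well-known argument. Conditioning on a training sample goes back at least to \citet{Schick} and \citet{Klaassen}, and it is the basis of double machine learning \citep{DML}. The score is that of \citet{CNS22}. Our expansion of its error is the one in \citet{CEINR}, and the product form of its mean is the mixed bias property studied by \citet{RSR}. Treating a whole unit as one observation is the usual device for clustered errors \citep{Arellano}. Links between sums of independent variables and their sums of squares are classical \citep{GK}.

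The shortest earlier proofs that we know have two rounds. The first splits the estimation error into an oracle average, an empirical process term and a bias, and applies a conditional Chebyshev inequality to the middle term \citep{KBG,Kennedy}. The second returns to the score errors and bounds their sample mean square in order to treat the variance estimator. \citet{CNS23} state the two rounds as separate theorems, and \citet{CS} have a separate variance step with its own conditional Markov inequality. Our proof has no empirical process term and no second round. The earlier proofs are already short, and ours consolidates them without introducing a new probabilistic principle. What we add is the norm \eqref{eq:norm}, which lets one identity do the work of both rounds.

Section \ref{sec:est} describes the model and the estimator and states the results. Section \ref{sec:concl} is a brief conclusion. Appendix \ref{app} contains the assumptions and all proofs.

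\section{Estimation}\label{sec:est}

\subsection{Notation and Definitions}

The unit histories $W_i=\{(X_{i,t},D_{i,t},Y_{i,t})\}_{t=1}^T$, $i=1,\dots,n$, are i.i.d.\ with law $F$. They record covariates, a scalar treatment and an outcome. The number of periods $T\ge2$ is fixed, $n\to\infty$, and dependence within a unit is unrestricted. We write $\Delta$ for the first difference in $t$ and $\partial$ for the derivative with respect to the current treatment $D_{i,t}$.

For a function $r$ of one history, let $Fr:=\int r\,dF$ and $\|r\|:=(Fr^2)^{1/2}$. An estimated function is held fixed in these integrals. For a quantity $q_t$ defined in each differenced period, we suppress $t$ and write its time average as
\[
\av{q}:=\frac1{T-1}\sum_{t=2}^T q_t .
\]
For $x\in\R^n$, let $\mean(x):=n^{-1}\sum_i x_i$ and $\sd(x):=\{n^{-1}\sum_i(x_i-\mean(x))^2\}^{1/2}$.

\subsection{Model}

The model of \citet{KV} is
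\begin{equation}\label{eq:model}
Y_{i,t}=a_i+\gamma_{0,t}(D_{i,t},X_{i,t})+\varepsilon_{i,t},\qquad
\E\big[\varepsilon_{i,t}\mid a_i,(D_{i,t'},X_{i,t'})_{t'=1}^T\big]=0 .
\end{equation}
Differencing eliminates $a_i$ and leaves $\Delta Y=\Delta\gamma_0+\Delta\varepsilon$. The target is the APD over the periods that remain,
\[
\tau_0:=F\av{\partial\Delta\gamma_0}.
\]

\subsection{Two-Stage Estimator}

\subsubsection{De-biasing Term}

Let $\Gamma$ be a linear space of differenced regression functions that contains $\Delta\gamma_0$ and its estimates. As in \citet{KV}, the de-biasing term $\alpha_0$ is a Riesz representer of the APD. That is, it is a function of current and lagged treatments and covariates such that
\begin{equation}\label{eq:riesz}
F\av{\partial e}=F\av{\alpha_0e}\qquad\text{for all }e\in\Gamma .
\end{equation}
Conditioning on the treatments and covariates in \eqref{eq:model} gives a companion identity. For any function $u$ of these variables for which $\av{u\,\Delta\varepsilon}$ is integrable,
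\begin{equation}\label{eq:exog}
F\av{u\,\Delta\varepsilon}=0 .
\end{equation}

\subsubsection{De-Biased Estimator}

\paragraph{Cross-Fitting.} The units are partitioned, independently of the data, into a fixed number of folds $I_1,\dots,I_L$ with sizes $n_1,\dots,n_L$. The first steps $\Delta\hat\gamma_\ell$ and $\hat\alpha_\ell$ are functions of treatments and covariates, fitted on the units outside $I_\ell$.\footnote{Tuning and standardization count as part of the fit, as they do in the general theorem that Klosin and Vilgalys invoke.} Klosin and Vilgalys use Lasso for both, but any method is allowed here.

\paragraph{Estimator.} For $i\in I_\ell$, let $\hat\tau_{\ell;i,t}$ be the value of the score $\partial\Delta\hat\gamma_\ell+\hat\alpha_\ell(\Delta Y-\Delta\hat\gamma_\ell)$ for unit $i$ in period $t$. The point estimate and the clustered variance estimate are
\begin{align*}
\hat\tau&=\frac1{n(T-1)}\sum_{\ell=1}^L\sum_{i\in I_\ell}\sum_{t=2}^T\hat\tau_{\ell;i,t},\\
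\hat V&=\frac1{n(T-1)}\sum_{\ell=1}^L\sum_{i\in I_\ell}\sum_{t=2}^T\sum_{t'=2}^T
(\hat\tau_{\ell;i,t}-\hat\tau)(\hat\tau_{\ell;i,t'}-\hat\tau).
\end{align*}

\subsubsection{Asymptotic Normality}

Let $\psi_{i,t}$ be the value of $\partial\Delta\gamma_0+\alpha_0\Delta\varepsilon-\tau_0$ for unit $i$ in period $t$, and let
\[
V:=\frac1{T-1}\,\E\Big[\sum_{t=2}^T\sum_{t'=2}^T\psi_{i,t}\psi_{i,t'}\Big].
\]
The following is Theorem 2.1 of \citet{KV}. Its hypotheses are their first two assumptions, which we restate in Appendix \ref{app}. Their third assumption is not needed.

\begin{theorem}[Asymptotic Normality]\label{thm:main}
Suppose that Assumption \ref{a:ms} (mean-square consistency) and Assumption \ref{a:int} (interaction remainder) hold. Then
\[
\sqrt{n(T-1)}\,(\hat\tau-\tau_0)=\frac1{\sqrt{n(T-1)}}\sum_{i=1}^n\sum_{t=2}^T\psi_{i,t}+o_p(1)
\xrightarrow{d}\mathcal N(0,V),\qquad \hat V\pto V .
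\]
\end{theorem}

We have corrected two slips. The printed statement scales by $\sqrt{nT}$, and it leaves $\alpha_0\Delta\varepsilon$ out of $\psi_{i,t}$. Appendix A of \citet{KV} includes this term and normalizes the variance by $n(T-1)$, so we take Theorem \ref{thm:main} to be the intended result. The next example shows that both corrections are necessary.

\begin{example}[The scale and the influence function]\label{ex}
Let $T=2$, $a_i=0$ and $\gamma_{0,t}(d)=d^2/2$, with $D_{i,1},D_{i,2},\varepsilon_{i,1},\varepsilon_{i,2}$ independent standard normal. Then $\tau_0=0$. Let $\Gamma$ consist of the differences $\gamma(D_{i,2})-\gamma(D_{i,1})$ with $\gamma$ a polynomial. Stein's identity $\E[D\gamma(D)]=\E[\gamma'(D)]$ shows that $\alpha_0=\Delta D/2$ satisfies \eqref{eq:riesz}.

Use the true functions as first steps, so that all the assumptions hold. Then $\hat\tau$ is the average of the i.i.d.\ variables $D_{i,2}+\Delta D_{i,2}\Delta\varepsilon_{i,2}/2$, which have variance $2$. Hence $\hat V\pto2$ and $\sqrt{nT}\,\hat\tau\xrightarrow{d}\mathcal N(0,4)$. The printed statement would make both the $2$ and the $4$ equal to $\var(D_{i,2})=1$.
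\end{example}

Assumption \ref{a:int} requires the product of the first-step errors to vanish in mean square. Mean-square rates for the two errors do not imply this. Our second result does without it.

\begin{theorem}[Product Rate]\label{thm:prod}
All conclusions of Theorem \ref{thm:main} hold if Assumption \ref{a:int} is replaced by the condition that, for each $\ell$,
\begin{equation}\label{eq:prod}
n\cdot F\av{(\hat\alpha_\ell-\alpha_0)^2}\cdot F\av{(\Delta\hat\gamma_\ell-\Delta\gamma_0)^2}\pto0 .
\end{equation}
\end{theorem}

Normality under \eqref{eq:prod} is known \citep{CEINR,CNS23}. The point of Theorem \ref{thm:prod} is that consistency of $\hat V$ needs nothing more. For comparison, the finite-sample variance bound of \citet{CNS23} uses a uniform bound on $\hat\alpha_\ell$ and a fourth moment of the score.

\section{Conclusion}\label{sec:concl}

The panel estimator and its clustered standard error are, up to constants, the mean and the standard deviation of one vector of unit-level scores. One moment identity shows that this vector is close to its oracle counterpart in a norm that controls both statistics. Inference on the APD then reduces to inference on the mean of an i.i.d.\ sample.

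\appendix
\section{Asymptotic Normality}\label{app}

Denote the two first-step errors and the interaction remainder by
\[
e_\ell:=\Delta\hat\gamma_\ell-\Delta\gamma_0,\qquad
u_\ell:=\hat\alpha_\ell-\alpha_0,\qquad
\hat\delta_\ell:=\av{u_\ell e_\ell}.
\]
The oracle and estimated scores of a unit are
\[
s:=\av{\partial\Delta\gamma_0+\alpha_0\Delta\varepsilon},\qquad
\hat s_\ell:=\av{\partial\Delta\hat\gamma_\ell+\hat\alpha_\ell(\Delta Y-\Delta\hat\gamma_\ell)} .
\]

\begin{assumption}[Mean-square consistency]\label{a:ms}
$\|s\|<\infty$, and for each $\ell$,
\[
\text{(i) }\ \|\av{\partial e_\ell}\|\pto0,\qquad
\text{(ii) }\ \|\av{\alpha_0e_\ell}\|\pto0,\qquad
\text{(iii) }\ \|\av{u_\ell\,\Delta\varepsilon}\|\pto0 .
\]
\end{assumption}

\begin{assumption}[Interaction remainder]\label{a:int}
For each $\ell$, $\sqrt n\,F\hat\delta_\ell\pto0$ and $\|\hat\delta_\ell\|\pto0$.
\end{assumption}

\citet{KV} write these conditions without a time index. Their versions imply ours whether they are read period by period or pooled over periods, because $\av{q}^2\le\av{q^2}$.

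\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
Let $S,\hat S\in\R^n$ have entries $S_i=s(W_i)$ and $\hat S_i=\hat s_\ell(W_i)$ for $i\in I_\ell$. By \eqref{eq:exog}, $Fs=\tau_0$, so the definitions give
\[
\hat\tau=\mean(\hat S),\qquad \hat V=(T-1)\sd(\hat S)^2,\qquad V=(T-1)\var(S_1).
\]
If $\hat S$ were $S$, the theorem would be the central limit theorem and the law of large numbers for the i.i.d.\ square-integrable variables $S_i$. Both $\sqrt n\,|\mean(x)|$ and $\sd(x)$ are seminorms bounded by the norm $|x|_*$ in \eqref{eq:norm}, so
\[
\sqrt n\,|\mean(\hat S)-\mean(S)|\le|\hat S-S|_*,\qquad
|\sd(\hat S)-\sd(S)|\le|\hat S-S|_* .
\]
It therefore suffices to show that $|\hat S-S|_*\pto0$.

Substituting $\Delta Y-\Delta\hat\gamma_\ell=\Delta\varepsilon-e_\ell$ in $\hat s_\ell$ gives
\begin{equation}\label{eq:err}
r_\ell:=\hat s_\ell-s=\av{\partial e_\ell-\alpha_0e_\ell}+\av{u_\ell\,\Delta\varepsilon}-\hat\delta_\ell .
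\end{equation}
By Assumptions \ref{a:ms} and \ref{a:int}, each of the three terms has norm $o_p(1)$. The first two have mean zero under $F$, by \eqref{eq:riesz} and \eqref{eq:exog}, so $Fr_\ell=-F\hat\delta_\ell=o_p(n^{-1/2})$. Thus\footnote{Set $\rho_\ell=\infty$ if a term in \eqref{eq:err} is not square-integrable. The probability of this event tends to zero.}
\[
\rho_\ell:=2\|r_\ell\|^2+n(Fr_\ell)^2\pto0 .
\]

Let $R_\ell\in\R^n$ have entries $r_\ell(W_i)$ for $i\in I_\ell$ and zero elsewhere. Let $\E_\ell$ denote expectation given the partition and the first steps for fold $\ell$. Under this conditioning $r_\ell$ is fixed and the $W_i$, $i\in I_\ell$, are i.i.d.\ with law $F$. Expanding \eqref{eq:norm} produces $2n_\ell$ squares and $n_\ell(n_\ell-1)$ cross products, so
\begin{equation}\label{eq:key}
\E_\ell|R_\ell|_*^2=\frac{2n_\ell\|r_\ell\|^2+n_\ell(n_\ell-1)(Fr_\ell)^2}{n}\le\rho_\ell .
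\end{equation}
By Markov's inequality and bounded convergence, $\Pr(|R_\ell|_*^2>\eta)\le\E\min(1,\rho_\ell/\eta)\to0$ for every $\eta>0$. Since $L$ is fixed, $|\hat S-S|_*\le\sum_\ell|R_\ell|_*\pto0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:prod}}

\begin{proof}
It again suffices to show that $|R_\ell|_*\pto0$. Write $R_\ell=A_\ell-B_\ell$, where $A_\ell$ and $B_\ell$ are built from $r_\ell+\hat\delta_\ell$ and $\hat\delta_\ell$ as $R_\ell$ was built from $r_\ell$. By \eqref{eq:err} and Assumption \ref{a:ms}, the function $r_\ell+\hat\delta_\ell$ has mean zero and norm $o_p(1)$. Applying \eqref{eq:key} to it gives $|A_\ell|_*\pto0$. For $B_\ell$ we use $|x|_*\le\sqrt{2/n}\sum_i|x_i|$ and the Cauchy--Schwarz inequality:
\[
\E_\ell|B_\ell|_*\le\sqrt{2n}\,F|\hat\delta_\ell|
\le\big(2n\,F\av{u_\ell^2}\,F\av{e_\ell^2}\big)^{1/2}\pto0 .
\]
Markov's inequality gives $|B_\ell|_*\pto0$ as before.
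\end{proof}

\subsection{Primitive Conditions for Assumption \ref{a:ms}(i)}

This subsection is not used in the proofs above. \citet{KV} deduce Assumption \ref{a:ms}(i) from mean-square consistency of the regression by adapting the weak reverse Poincar\'e inequality of \citet{CNS23}. We deduce it by comparing a derivative with a difference quotient, as in the inequality of \citet{Landau}.

Fix a period $t$, and write $D=D_{i,t}$ and $Z=(X_{i,t},D_{i,t-1},X_{i,t-1})$. Let $J_z$ be an interval that contains the support of $D$ given $Z=z$. Let $\mathcal H$ be a fixed class of measurable functions $e(d,z)$ that are twice continuously differentiable in $d$ on $J_z$.

\begin{assumption}[Smoothness]\label{a:smooth}
One of the following holds.
\begin{itemize}
\item[(a)] The conditional law of $D$ given $Z$ has no atoms. There is a function $M(z)$ with $\E[M(Z)^2]<\infty$ such that $|\partial e|\le M(z)$ and $|\partial^2e|\le M(z)$ on $J_z$ for all $e\in\mathcal H$.
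\item[(b)] There is a constant $C$ such that $\|\partial^2e\|\le C$ for all $e\in\mathcal H$, and $D$ has a conditional density with $f(d\mid z)\le C^2f(d+v\mid z)$ for all $d$, $z$ and $0\le v\le1$.
\end{itemize}
\end{assumption}

These cases correspond to the two sets of sufficient conditions in \citet{KV}, with bounds uniform over the class. Case (a) drops their requirement of a differentiable density that vanishes on the boundary of its support. For instance, the shifted $\mathrm{Beta}(1,7)$ treatment in their simulations is atomless, but its density does not vanish at the left endpoint. The density bound in case (b) holds for large $C$ if $f(\cdot\mid z)$ is continuous and $-\partial\log f\le K$ wherever $f>0$, since $\exp(Kd)f(d\mid z)$ is then nondecreasing in $d$.

\begin{lemma}[Consistency of the derivative]\label{lem}
Under Assumption \ref{a:smooth}, for every $\eta>0$ there is a $\kappa>0$ such that $e\in\mathcal H$ and $\|e\|\le\kappa$ imply $\|\partial e\|\le\eta$.
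\end{lemma}

\begin{proof}
Both cases use Taylor's formula,
\begin{equation}\label{eq:taylor}
v\,\partial e(d,z)=e(d+v,z)-e(d,z)-\int_0^v(v-w)\,\partial^2e(d+w,z)\,dw .
\end{equation}

(a) If the claim fails, there are $e^k\in\mathcal H$ with $\|e^k\|\le2^{-k}$ and $\|\partial e^k\|>\eta$. Then $e^k(D,Z)\to0$ almost surely. So for almost every $z$, the set $G_z=\{d\in J_z:e^k(d,z)\to0\}$ has conditional probability one. For distinct $d,d'\in G_z$, \eqref{eq:taylor} gives
\[
\limsup_k|\partial e^k(d,z)|\le M(z)\,|d'-d|/2 .
\]
Hence $\partial e^k(d,z)\to0$ at every point of $G_z$ that is not isolated. The isolated points are countable, so they have conditional probability zero. Dominated convergence gives $\|\partial e^k\|\to0$, a contradiction.

(b) The density bound and a change of variables give $\|q(D+w,Z)\|\le C\|q(D,Z)\|$ for every measurable $q$ and $0\le w\le1$. Minkowski's inequality applied to \eqref{eq:taylor} then gives
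\[
\|\partial e\|\le(C+1)\|e\|/v+C^2v/2,\qquad 0<v\le1 .
\]
Choose $v$ so that the second term is at most $\eta/2$, and take $\kappa=\eta v/(2C+2)$.
\end{proof}

Suppose that in each period $t$ the regression error $e_{\ell,t}$ lies in such a class with probability tending to one, and that $\|e_{\ell,t}\|\pto0$. Lemma \ref{lem} gives $\|\partial e_{\ell,t}\|\pto0$, and averaging over $t$ gives Assumption \ref{a:ms}(i). Unlike the reverse Poincar\'e inequality, case (a) provides no rate, but Assumption \ref{a:ms} does not ask for one.

\end{document}
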